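# An index theorem for nonnegative tensors and the convergence rate of the Ng–Qi–Zhou method

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We attach a rational index $\nu$ to every nonnegative tensor with positive row sums. It is determined by the zero pattern and by which weakly irreducible classes attain the largest eigenvalue $\rho$. Whenever the gap between the two bounds of the Ng–Qi–Zhou method tends to zero, it does so R-linearly if $\nu=0$, and with exact order $1/k$ if $\nu>0$. In the second case the gap is asymptotic to $\rho\nu/k$, provided that the classes attaining $\rho$ are aperiodic. For each order $m\geqslant3$, every rational number $\nu\geqslant1$ occurs, and the largest index in dimension $n$ is $\sum_{j=1}^{n-1}(m-1)^j$. A second index gives the exact order of the change in $\rho$ under an essentially positive perturbation.

KEY WORDS: nonnegative tensor; reducible tensor; largest eigenvalue; index; power method; convergence rate

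## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a nonnegative tensor of order $m\geqslant2$ and dimension $n$, and put $d=m-1$. For a vector $x$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[\alpha]}=(x_i^\alpha)_{1\leqslant i\leqslant n}.$$
A complex number $\lambda$ is an eigenvalue if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ for some $x\neq0$. The largest modulus of an eigenvalue is denoted by $\rho=\rho(\mathcal A)$. The tensor is *strictly nonnegative* if all its row sums $\sum_{i_2,\ldots,i_m}a_{ii_2\cdots i_m}$ are positive. It is *essentially positive* if $a_{ij\cdots j}>0$ for all $i,j$.

The method of Ng, Qi, and Zhou [1] produces a lower and an upper bound for $\rho$ at each step. Chang, Pearson, and Zhang [2] proved its convergence for primitive tensors. Liu, Zhou, and Ibrahim [3] treated irreducible tensors by a diagonal shift. Zhang and Qi [4] showed that, for essentially positive tensors, each step reduces the gap between the bounds by an explicit factor. R-linear convergence for weakly primitive tensors was obtained by Friedland, Gaubert, and Han [5] and by Hu, Huang, and Qi [6]. Hu and Qi [7] characterized the tensors that have a positive eigenvector, and Lins [8] proved that convergence to a positive eigenvector is always R-linear. Without such an eigenvector, the iterates still have exponential growth rates, by a general theorem of Bolte, Gaubert, and Vigeral [9]. These rates do not determine how fast the bounds converge.

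For matrices, the missing information is the size of the largest Jordan block of $\rho$. Rothblum's index theorem [10] identifies it as the largest number of classes with spectral radius $\rho$ in a chain. Friedland and Schneider [11] described the resulting growth of matrix powers, and Zijm [12] treated maxima of linear maps. A tensor has no Jordan form, and one entry may connect a class to several classes at once, including itself.

In this paper, we prove an index theorem for strictly nonnegative tensors and use it to decide when the Ng–Qi–Zhou method converges linearly. Throughout, *linear* means R-linear, which is weaker than the contraction at every step proved in [4]. The main results are as follows.

* Each component of the unnormalized iterates is asymptotic to $r_i^kk^{\nu_i}$ times a positive periodic factor. Finite systems of equations give $r_i$ and the rational number $\nu_i$ (Theorem 4.1).
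* We characterize the tensors for which the gap tends to zero from every positive starting point. Whenever it tends to zero, it does so linearly or with exact order $1/k$, according to whether the index is zero or positive (Theorem 5.2). The linear alternative is essentially that of [8].
* A second index $\mu$ determines the order $\varepsilon^{1/\mu}$ by which $\rho$ changes under an essentially positive perturbation of size $\varepsilon$ (Theorem 6.1). For matrices $\mu=\nu+1$, but this can fail for tensors.

We borrow three tools from stochastic control. Our classes correspond to the maximal end components of a Markov decision process [13], and Lemma 3.2 is the usual policy improvement argument [14]. The corrections of order $1/k$ in Section 4 solve Poisson equations, as is customary in averaging.

Section 2 recalls the method and some known facts. Section 3 defines the index. Sections 4 and 5 treat the growth of the iterates and the convergence of the bounds. Section 6 concerns perturbations, and Section 7 shows that our bounds on the indices are attained.

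## 2. PRELIMINARIES

A *term* is a tuple $t=(i,i_2,\ldots,i_m)$ with $a_t:=a_{ii_2\cdots i_m}>0$. Its *head* is $i(t)=i$ and its *tails* are $i_2,\ldots,i_m$. The digraph of $\mathcal A$ has an arc from the head of each term to each of its tails. The tensor is *weakly irreducible* if this digraph is strongly connected. We denote by $\mathcal A_C$ the principal subtensor on an index set $C$.

The map $F(y)=\mathcal A(y^{[1/d]})^{m-1}$ is monotone and homogeneous on the nonnegative orthant. The three parts of the next theorem come from [15], [5], and [6], respectively.

**Theorem 2.1**
Let $\mathcal A$ be nonnegative.

(i) $\rho$ is an eigenvalue with a nonnegative eigenvector. Moreover, $\min_{y_i>0}F(y)_i/y_i\leqslant\rho$ for nonzero $y\geqslant0$, and $\rho\leqslant\max_iF(y)_i/y_i$ for $y>0$.

(ii) If $\mathcal A$ is nonzero and weakly irreducible, then $\rho>0$ and $\rho$ has a positive eigenvector.

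(iii) $\rho$ is the maximum of $\rho(\mathcal A_C)$ over the weakly irreducible principal subtensors, including those of dimension one.

Unless stated otherwise, $\mathcal A$ is strictly nonnegative from now on. Given $y^{(0)}>0$, the Ng–Qi–Zhou method computes
$$y^{(k+1)}=F(y^{(k)}),\qquad S_i^{(k)}=\frac{y_i^{(k+1)}}{y_i^{(k)}},\qquad \underline\lambda_k=\min_iS_i^{(k)},\qquad\overline\lambda_k=\max_iS_i^{(k)}.$$
Its approximate eigenvector $x^{(k)}$ is the normalization of $(y^{(k)})^{[1/d]}$. For $y^{(0)}=(1;\ldots;1)$, the numbers $S_i^{(k)}$ are the row sums in Algorithm 3.1 of [4]. By monotonicity and homogeneity, $\overline\lambda_k$ is nonincreasing. By Theorem 2.1, $\underline\lambda_k\leqslant\rho\leqslant\overline\lambda_k$. We call $\Delta_k=\overline\lambda_k-\underline\lambda_k$ the *gap*.

Let $q_t$ be the probability row vector that gives mass $1/d$ to each tail of $t$, counted with multiplicity. Then $u_k=\log y^{(k)}$ satisfies $u_{k+1}=T(u_k)$, where
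$$T(u)_i=\log\sum_{i(t)=i}a_t\exp(q_tu).$$
The $i$th row of the Jacobian $T'(u)$ is $\sum_{i(t)=i}\omega_tq_t$, with weights $\omega_t=a_t\exp(q_tu-T(u)_i)$. Thus $T'(u)$ is stochastic, and $T$ is nonexpansive in the maximum norm. Functions and inequalities are applied to vectors entrywise, and scalars also stand for constant vectors.

**Lemma 2.1**
If $P=T'(u)$, then for every $f$,
$$Pf\leqslant T(u+f)-T(u)\leqslant\log(P\exp f).\tag{1}$$
If $f$ varies by at most $\delta$ over the tails of the terms with head $i$, then the $i$th entries of the two outer expressions differ by $O(\delta^2)$ as $\delta\to0$.

*Proof*
The $i$th entry of the middle expression is $\log\sum_t\omega_t\exp(q_tf)$. Both inequalities follow from Jensen's inequality. For the last assertion, subtract a constant from $f$ and use Taylor's formula. □

The symbol $\theta$ denotes a number in $(0,1)$ that may increase from line to line. Implied constants may depend on the tensor and the starting point. We call a recursion $f_{k+1}=M_kf_k+b_k$ *stable* if $M_k$ tends to a matrix of spectral radius less than one. In a suitable norm, the $M_k$ are then eventually uniform contractions. Hence $f_k$ converges if $b_k$ does, and $f_k=O(\theta^k)$ if $b_k=O(\theta^k)$.

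## 3. CLASSES AND THE INDEX

Call an index set $C$ a *block* if $\mathcal A_C$ is nonzero and weakly irreducible. The union of two intersecting blocks is a block. The *classes* of $\mathcal A$ are the maximal blocks together with the remaining singletons, which we call *trivial* classes. Put $\rho_C=\rho(\mathcal A_C)$. By Theorem 2.1, $\rho=\max_C\rho_C$.

A term with head in the class $C$ is *internal* if all its tails lie in $C$. Otherwise it is an *exit* of $C$. A *class vector* is a vector $\varphi$ that has a single value $\varphi_C$ on each class $C$.

**Lemma 3.1**
Choose one exit for each member of a nonempty family of classes. Then some chosen exit has a tail outside the union of the family.

*Proof*
Suppose not. Draw an arc $C\to C'$ when the exit chosen for $C$ has a tail in $C'$. Take a strongly connected component of this digraph that no arc leaves. It contains at least two classes, because an exit has a tail outside its own class. The union of these classes contains all the tails of their chosen exits, so it is a block. This contradicts the definition of the classes. □

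In particular, some class has no exit. Such a class is nontrivial because its row sums are positive, and so $\rho>0$.

**Lemma 3.2**
Give each class $C$ a nonempty finite list of options. Each option is either a constant or a function $\varphi\mapsto b+q_t\varphi$, where $b$ is a constant and $t$ is an exit of $C$. For a class vector $\varphi$, let $(B\varphi)_C$ be the largest value of an option of $C$.

(i) If $\varphi\leqslant B\varphi$ and $\psi\geqslant B\psi$, then $\varphi\leqslant\psi$.

(ii) $B$ has a unique fixed point. It is rational if all the constants are rational.

*Proof*
Suppose that $\varphi-\psi$ has a positive maximum, and let $C$ attain it. An option attaining $(B\varphi)_C$ cannot be constant. It therefore belongs to an exit $t$ with $\varphi_C-\psi_C\leqslant q_t(\varphi-\psi)$, and all tails of $t$ attain the maximum too. This contradicts Lemma 3.1 and proves (i).

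Now select one option for each class. By (i), the resulting linear system has a trivial kernel. It has a unique solution, which is rational if the constants are. Take a selection whose solution $\varphi$ has the largest sum of entries, and let $\varphi'$ be the solution for a selection attaining $B\varphi$. Since $\varphi\leqslant B\varphi$, part (i) for the latter selection gives $\varphi\leqslant\varphi'$. Hence $\varphi=\varphi'=B\varphi$. Uniqueness follows from (i). □

Let $g$ be the class vector determined by
$$g_C=\max\Big\{\log\rho_C,\ \max_{t\text{ exit of }C}q_tg\Big\},\tag{2}$$
where the first option is omitted for trivial classes. Put $r_i=\exp g_i$. Comparison with the constant vector $\log\rho$ shows that $\max_ir_i=\rho$.

**Definition 3.1**
An index $i$ is *dominant* if $r_i=\rho$. A term $t$ is *neutral* if $q_tg=g_{i(t)}$. A class $C$ is *basic* if $g_C=\log\rho_C$, and *terminal* if it has no neutral exit. Put $\chi_C=1$ for basic classes and $\chi_C=0$ otherwise. Define the class vector $\nu$ by
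$$\nu_C=\begin{cases}0,&C\text{ terminal},\\ \chi_C+\max\{q_t\nu:\ t\text{ a neutral exit of }C\},&\text{otherwise}.\end{cases}\tag{3}$$
The *index* of $\mathcal A$ is $\nu(\mathcal A)=\max\{\nu_i: i\text{ dominant}\}$.

Internal terms are neutral, and terminal classes are basic. By Lemma 3.2, $\nu$ is rational and nonnegative. Hence $\nu_C\geqslant1$ for every basic nonterminal class.

To interpret (3), let a token choose a neutral exit of its class and move to a random tail of that exit. Then $\nu_i$ is the largest expected number of moves made from basic classes, starting at $i$.

**Proposition 3.1**
The index is zero or a rational number not less than one. It depends only on the zero pattern of $\mathcal A$ and on which classes satisfy $\rho_C=\rho$.

*Proof*
A neutral term with a dominant head has only dominant tails. Suppose that $\nu(\mathcal A)>0$, and consider the dominant classes attaining it. If none were basic, their maximizing exits in (3) would contradict Lemma 3.1. Hence $\nu(\mathcal A)\geqslant1$.

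Let $J$ be the largest union of classes in which each class either has $\rho_C=\rho$ or has an exit with all tails in $J$. By (2), $J$ contains the dominant indices. Suppose that $\min_Jg<\log\rho$. Each class of $J$ attaining this minimum has an exit with all tails in $J$, and by (2) these tails attain the minimum. This contradicts Lemma 3.1, so $J$ is the set of dominant indices. On $J$, basic means $\rho_C=\rho$, and neutral means that all tails lie in $J$. This proves the second assertion. □

For $m=2$, equation (3) counts classes along chains. In that case $\nu(\mathcal A)+1$ is the index in Rothblum's theorem.

We shall also use the class vector $h\geqslant1$ defined by
$$h_C=1+\max\Big\{0,\ \max_{t\text{ exit of }C}q_th\Big\}.\tag{4}$$

## 4. GROWTH OF THE ITERATES

For a nontrivial class $C$, let $T_C$ be the logarithmic map of $\mathcal A_C$. By Theorem 2.1, we may fix a vector $w$ such that $T_C(w)=w+\log\rho_C$ on every nontrivial class. Put $w=0$ on trivial classes.

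The matrix $P_C=T_C'(w)$ is irreducible and stochastic. Let $\pi>0$ be its stationary row vector. Recall that $\xi-P_C\xi=f$ is solvable whenever $\pi f=0$. The *period* and the *cyclic subclasses* of $C$ are those of $P_C$, and $C$ is *aperiodic* if its period is one.

**Lemma 4.1**
Let $C$ be a nontrivial class of period $p_C$, and let $v_{k+1}=T_C(v_k)+b_k$ on $C$. Put $z_k=v_k-w-k\log\rho_C$.

(i) If $b_k=O(\theta^k)$, then $z_k$ differs by $O(\theta^k)$ from a $p_C$-periodic sequence.

(ii) If $b_k=O(1/k)$ and $\max_Cz_k-\min_Cz_k$ is bounded, then $z_{k+1}=P_Cz_k+b_k+O(k^{-2})$.

*Proof*
We have $z_{k+1}=M_kz_k+b_k$ with the stochastic matrices $M_k=\int_0^1T_C'(w+\tau z_k)\,d\tau$. In case (i), it follows that $z_k$ is bounded. In both cases, $M_k$ therefore has the zero pattern of $P_C$, and its positive entries are bounded away from zero.

Let $|z|_*$ be the largest oscillation of $z$ on a cyclic subclass. For a suitable multiple $L$ of $p_C$, every product of $L$ consecutive $M_k$ is block diagonal with respect to these subclasses, with uniformly positive blocks. Hence, for some $\kappa<1$,
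$$|z_{k+L}|_*\leqslant\kappa|z_k|_*+2\sum_{j=k}^{k+L-1}\|b_j\|_\infty.$$
So $|z_k|_*$ is $O(\theta^k)$ in case (i) and $O(1/k)$ in case (ii).

The tails of all internal terms with a given head lie in one cyclic subclass. Lemma 2.1 thus gives $z_{k+1}=P_Cz_k+b_k+O(|z_k|_*^2)$, which proves (ii). Since $P_C^{p_C}$ averages within cyclic subclasses, in case (i) we obtain $z_{k+p_C}-z_k=O(\theta^k)$. This proves (i). □

Every index is the head of a neutral term. Let $T_0$ be defined like $T$, but with the neutral terms only. Then $T_0(u+sg)=T_0(u)+sg$ for all real $s$, and $T_0=T_C$ on a terminal class $C$.

For a neutral term $t$ with head in $C$, put $\sigma_t=\nu_C-q_t\nu$. Then $\sigma_t=0$ for internal terms, and $\sigma_t\geqslant\chi_C$ for neutral exits. Call a neutral term *tight* if $\sigma_t=\chi_C$. Every nonterminal class has a tight exit. Fix $\eta_0\in(0,1]$ such that $\sigma_t\geqslant\chi_C+\eta_0$ for all neutral exits that are not tight.

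We first construct the leading coefficients of the iterates. Given a vector $c$, write
$$\beta_t=a_t\exp(q_tc-c_{i(t)}-g_{i(t)}).$$

**Lemma 4.2**
Any values on the terminal classes extend to a vector $c$ with the following properties.

(i) If $i$ lies in a nonbasic class, then $\sum\beta_t=1$, where the sum is over the tight terms with head $i$.

(ii) If $C$ is basic and nonterminal, then $c-w$ is constant on $C$ and $\sum\pi_{i(t)}\beta_t=\nu_C$, where the sum is over the tight exits of $C$.

(iii) Let $Q$ have $i$th row $\sum\beta_tq_t$ in case (i), row $\nu_C^{-1}\sum\pi_{i(t)}\beta_tq_t$ for each $i\in C$ in case (ii), and zero rows on terminal classes. Then $Q$ has spectral radius less than one.

*Proof*
Define a monotone map $\Psi$ with convex components as follows. On terminal classes, it takes the prescribed values. In cases (i) and (ii), with the same ranges of summation, put respectively
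$$\Psi(c)_i=\log\sum a_t\exp(q_tc)-g_i,\qquad \Psi(c)_i=w_i+\log\frac{\sum\pi_{i(t)}a_t\exp(q_tc-w_{i(t)})}{\nu_C\rho_C}.$$
A fixed point $c$ of $\Psi$ satisfies (i) and (ii), and $Q=\Psi'(c)$.

The matrices $\Psi'(c)$ are substochastic and have a common digraph. Consider the set of indices from which no path in this digraph reaches a terminal class. It is a union of classes, since the internal terms of a nonbasic class are tight and the rows of a basic class coincide. Each of its classes has a tight exit, all of whose tails remain in the set. By Lemma 3.1, the set is empty. Hence every $\Psi'(c)$ has spectral radius less than one.

Let $f\geqslant1$ solve $f=1+\Psi'(0)f$. By convexity, for large $M$,
$$\Psi(-Mf)\geqslant\Psi(0)+M-Mf\geqslant-Mf.$$
Next consider $\Psi(w+Mh)-(w+Mh)$. By (4), it is at most $\log(\rho_C+O(e^{-M}))-g_C$ on a nonbasic class $C$, and at most $O(1)-M$ on a basic class. Both bounds are negative for large $M$. Thus the iterates of $\Psi$ starting at $-Mf$ increase and stay below $w+Mh$. Their limit is a fixed point. □

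**Lemma 4.3**
Let $c$ be as in Lemma 4.2. There are a number $\eta\in(0,\eta_0)$, a vector $\psi\geqslant1$, and vectors $\xi,\varphi$ vanishing on terminal classes, such that
$$U_k=kg+\nu\log k+c+\xi/k,\qquad \psi_k=k^{-\eta}(\psi+\varphi/k)$$
satisfy the following on each nonterminal class $C$, for all large $k$:
$$T_0(U_k)-U_{k+1}=O(k^{-\chi_C-\eta_0}),\tag{5}$$
$$\psi_{k+1}-T_0'(U_k)\psi_k\geqslant\tfrac12k^{-\chi_C-\eta}.\tag{6}$$

*Proof*
Let $\psi=1+Q\psi$. Then $\psi\geqslant1$, and $\psi$ is constant on each basic class. Choose $\eta\in(0,\eta_0)$ with $\eta\max\psi\leqslant1/4$. Put $\xi=\varphi=0$ outside the basic nonterminal classes. For any choice of $\xi$ on the remaining classes, a neutral term $t$ with head $i$ satisfies
$$a_t\exp(q_tU_k-U_{k,i}-g_i)=\beta_tk^{-\sigma_t}(1+O(1/k)).\tag{7}$$

Suppose that $C$ is nonbasic. By Lemma 4.2(i), the quantities (7) with head $i\in C$ sum to $1+O(k^{-\eta_0})$. This gives (5). Also, the $i$th row of $T_0'(U_k)$ tends to that of $Q$. The left side of (6) is therefore $k^{-\eta}(1+o(1))$.

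Suppose that $C$ is basic and nonterminal. Summing over the tight exits with head $i$, put
$$b_i=\sum\beta_t,\qquad\gamma_i=\sum\beta_t(q_t\psi-\psi_C).$$
Then $\pi b=\nu_C$ and $\pi\gamma=\nu_C(Q\psi-\psi)_C=-\nu_C$. We can thus choose $\xi$ and $\varphi$ on $C$ so that
$$b+P_C\xi-\xi=\nu_C,\qquad\gamma+P_C\varphi-\varphi=-\nu_C.$$

In the sum of the left sides of (7), the internal terms contribute $1+(P_C\xi-\xi)_i/k+O(k^{-2})$. The exits contribute $b_i/k+O(k^{-1-\eta_0})$. Since $U_{k+1}-U_k-g=\nu/k+O(k^{-2})$, we obtain (5).

In $T_0'(U_k)$, a tight exit of $C$ has weight $\beta_t/k+o(1/k)$, and the other neutral exits have weight $o(1/k)$. Hence, on $C$,
$$T_0'(U_k)\Big(\psi+\frac\varphi k\Big)=\psi+\frac{\gamma+P_C\varphi}{k}+o(1/k)=\psi+\frac{\varphi-\nu_C}{k}+o(1/k).$$
The left side of (6) equals $k^{-1-\eta}(\nu_C-\eta\psi_C+o(1))$. As $\nu_C\geqslant1$, (6) follows. □

Both inequalities in (1) involve the same matrix. This allows us to compare an orbit with $U_k$ without assuming that they are close.

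**Proposition 4.1**
Suppose that a sequence $u_k$ satisfies
$$u_{k+1}=T_0(u_k)+O(\theta^k),\tag{8}$$
and that $u_k-kg$ converges on every terminal class. Extend these limits to a vector $c$ by Lemma 4.2. Then
$$u_k=kg+\nu\log k+c+O(k^{-\eta}).$$

*Proof*
Put $z_k=u_k-U_k$ and $P_k=T_0'(U_k)$. On terminal classes, $z_k=O(\theta^k)$ by Lemma 4.1(i). On a nonterminal class $C$, (1), (5), and (8) give
$$P_kz_k+\zeta_k\leqslant z_{k+1}\leqslant\log(P_k\exp z_k)+\zeta_k,\qquad\zeta_k=O(k^{-\chi_C-\eta_0}).$$
Suppose that, for some $M\geqslant1$,
$$z_k\geqslant-M\psi_k,\qquad\exp z_k\leqslant1+M\psi_k.\tag{9}$$
Then, on $C$,
$$z_{k+1}\geqslant-MP_k\psi_k-|\zeta_k|,\qquad \exp z_{k+1}\leqslant1+MP_k\psi_k+O(M|\zeta_k|).$$
Since $\eta<\eta_0$, (6) shows that (9) holds on $C$ at time $k+1$, provided that $k\geqslant K$. Here $K$ does not depend on $M$.

Enlarge $K$ so that $\psi_k\geqslant k^{-\eta}/2$ for $k\geqslant K$. Choose $M$ so that (9) holds on all indices at time $K$, and on terminal classes at all later times. By induction, (9) holds for all $k\geqslant K$. □

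**Theorem 4.1**
Let $\mathcal A$ be strictly nonnegative, and let $p$ be the least common multiple of the periods of its terminal classes. For every $y^{(0)}>0$, there are $\eta>0$ and positive numbers $\alpha_{i,k}=\alpha_{i,k+p}$ such that
$$y_i^{(k)}=\alpha_{i,k}\,r_i^k\,k^{\nu_i}\,(1+O(k^{-\eta})),\qquad i=1,\ldots,n.$$

*Proof*
Apply Lemmas 4.2 and 4.3 with $c=w$ on the terminal classes. Then $T_0(U_k)-U_{k+1}$ vanishes on those classes and tends to zero elsewhere. A term that is not neutral has $q_tg<g_{i(t)}$, so its weight at $U_k$ is exponentially small. Thus $T(U_k)-U_{k+1}\to0$.

By nonexpansiveness, $u_k=\log y^{(k)}$ satisfies $u_k-U_k=o(k)$, and so $u_k=kg+o(k)$. Terms that are not neutral therefore have exponentially small weight at $u_k$ as well, and (8) holds. By Lemma 4.1(i), on terminal classes $u_k-kg$ converges along each residue class modulo $p$. If $p=1$, Proposition 4.1 completes the proof.

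For general $p$, form a tensor $\widetilde{\mathcal A}$ on the pairs $(i,l)$, $l\in\mathbb Z_p$. Each term $t=(i,i_2,\ldots,i_m)$ lifts to the $p$ terms $((i,l+1),(i_2,l),\ldots,(i_m,l))$, each with coefficient $a_t$. A block of $\widetilde{\mathcal A}$ projects onto a block of $\mathcal A$.

Let $C$ be a nontrivial class. Every lift of an arc of $\mathcal A_C$ lies on a closed walk, obtained by going $p$ times around a cycle of $\mathcal A_C$. Hence $C\times\mathbb Z_p$ splits into classes of $\widetilde{\mathcal A}$, each projecting onto $C$. Each has spectral radius $\rho_C$, because a positive eigenvector lifts to it. Its exits are lifts of exits of $C$, and every exit of $C$ is represented. Consequently, the lifts of $g$ and $\nu$ solve (2) and (3) for $\widetilde{\mathcal A}$, and terminal classes lie over terminal classes.

Put $\widetilde u_{k,(i,l)}=u_{k+s,i}-sg_i$, where $0\leqslant s<p$ and $k+s\equiv l\pmod p$. Since $T_0$ commutes with translation by $g$, this sequence satisfies (8) for $\widetilde{\mathcal A}$. Also, $\widetilde u_{k,(i,l)}-kg_i$ converges on terminal classes. Apply Proposition 4.1 to $\widetilde{\mathcal A}$ and take $l\equiv k$. □

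## 5. RATE OF CONVERGENCE

The error in Theorem 4.1 may be larger than $1/k$. The ratios $S_i^{(k)}$ therefore require a separate argument.

**Theorem 5.1**
Let $\mathcal A$ be strictly nonnegative. Suppose that, for a given positive starting point, all the sequences $S_i^{(k)}$ converge. This is automatic if the terminal classes are aperiodic. Then the following hold.

(i) If $\nu_i=0$, then $S_i^{(k)}=r_i+O(\theta^k)$.

(ii) If $s\geqslant1$ is a common multiple of the periods of the basic classes, then for all $i$,
$$S_i^{(k)}S_i^{(k+1)}\cdots S_i^{(k+s-1)}=r_i^s\Big(1+\frac{s\nu_i}{k}+o(1/k)\Big).$$

(iii) $S_i^{(k)}=r_i+O(1/k)$ for all $i$.

*Proof*
By Theorem 4.1, convergence of the ratios is equivalent to $\alpha_{i,k}$ being independent of $k$. Hence Proposition 4.1 applies to $u_k=\log y^{(k)}$. Let $c$ and $Q$ be the corresponding vector and matrix.

For any fixed $s\geqslant1$, put $D_k=u_{k+s}-u_k-sg$. Then $D_k\to0$, and by (8),
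$$D_{k+1}=T_0(u_k+D_k)-T_0(u_k)+O(\theta^k)=M_kD_k+O(\theta^k),\tag{10}$$
where $M_k=\int_0^1T_0'(u_k+\tau D_k)\,d\tau$. The nonbasic rows of $M_k$ tend to those of $Q$. By Lemma 4.2(iii), the recursion (10) is stable on any set of nonbasic indices, when the other entries are regarded as a forcing term.

(i) Let $Z=\{i:\nu_i=0\}$. A neutral term with head in $Z$ has all its tails in $Z$. Every basic class in $Z$ is terminal, and there $D_k=O(\theta^k)$ by Lemma 4.1(i). Stability gives $D_k=O(\theta^k)$ on all of $Z$. The case $s=1$ is (i).

(ii) Take $s$ as in the statement, and let $C$ be basic and nonterminal. By Proposition 4.1, on $C$ we have $u_{k+1}=T_C(u_k)+b/k+o(1/k)$, with $b$ as in the proof of Lemma 4.3. Put $z_k=u_k-w-kg$ on $C$. Applying Lemma 4.1(ii) over $s$ steps gives
$$z_{k+s}=P_C^sz_k+b'/k+o(1/k)$$
for a fixed vector $b'$.

The powers of $P_C^s$ converge to a projection $\Pi$, and $P_C^s-\Pi$ has spectral radius less than one. Along each residue class modulo $s$, the vector $k(I-\Pi)z_k$ satisfies a stable recursion with convergent forcing, so it converges. Since $D_k=z_{k+s}-z_k$, we obtain $k(I-\Pi)D_k\to0$. Also $k\Pi D_k\to\Pi b'$.

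Thus $kD_k$ converges on every basic class. By (10) and stability, it converges on all indices. Finally,
$$\sum_{j=1}^KD_{sj}=\nu\log K+O(1)$$
by Proposition 4.1, so the limit is $s\nu$. This is (ii).

(iii) Keep this value of $s$. Let $G_k$ be the principal submatrix of $T_0'(u_k)$ on the complement of $Z$, and restrict all vectors to that complement. Each entry of $D_k$ is then positive and of exact order $1/k$ for large $k$. By (1), (10), and the estimate on $Z$,
$$G_kD_k\leqslant D_{k+1}+O(\theta^k)\leqslant(1+O(k\theta^k))D_{k+1}.$$
Since the $G_k$ are nonnegative, it follows that
$$\|G_{k-1}\cdots G_j\|_\infty=O(j/k)\tag{11}$$
uniformly for large $j$ and $k>j$.

Now put $E_k=u_{k+1}-u_k-g$. By (1) and (10) with $s=1$, both $f_k=-E_k$ and $f_k=\exp E_k-1$ satisfy $f_{k+1}\leqslant G_kf_k+O(\theta^k)$. As $\sum_j j\theta^j<\infty$, (11) bounds both sequences above by $O(1/k)$. Hence $E_k=O(1/k)$. □

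We can now classify the convergence of the method.

**Theorem 5.2**
Let $\mathcal A$ be strictly nonnegative.

(i) The gap $\Delta_k$ tends to zero for every positive starting point if and only if every class without exits is aperiodic and satisfies $\rho_C=\rho$.

(ii) Suppose that $\Delta_k\to0$ for a given positive starting point. If $\nu(\mathcal A)=0$, then $\Delta_k=O(\theta^k)$. If $\nu(\mathcal A)>0$, then
$$\rho\,\nu(\mathcal A)\leqslant\liminf_{k\to\infty}k\Delta_k\leqslant\limsup_{k\to\infty}k\Delta_k<\infty.$$
The first alternative occurs exactly when every class with an exit has $\rho_C<\rho$.

(iii) If $\Delta_k\to0$ and every class with $\rho_C=\rho$ is aperiodic, then
$$\lim_{k\to\infty}k\Delta_k=\rho\,\nu(\mathcal A).$$

*Proof*
Under the condition in (i), the constant $\log\rho$ solves (2). Every term is then neutral, so the terminal classes are the classes without exits. Theorem 5.1 gives $S_i^{(k)}\to\rho$ for all $i$.

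Conversely, suppose that $\Delta_k\to0$ for some starting point. Then all ratios tend to $\rho$, so $g=\log\rho$ by Theorem 5.1. By (2), every class $C$ without exits has $\rho_C=\rho$. If such a class is periodic, choose a new $u_0$ that equals, on $C$, the sum of $w$ and the indicator of one cyclic subclass. This indicator moves around the cyclic subclasses forever, so the gap stays away from zero. This proves (i).

In (ii), we again have $g=\log\rho$. The basic classes are those with $\rho_C=\rho$, and (3) shows that $\nu=0$ exactly when none of them has an exit. The upper estimates follow from Theorem 5.1(i) and (iii). Since $\overline\lambda_k$ is nonincreasing,
$$\overline\lambda_k^{\,s}\geqslant S_i^{(k)}\cdots S_i^{(k+s-1)}.$$
Theorem 5.1(ii) and $\underline\lambda_k\leqslant\rho$ now give the lower estimate.

In (iii), we may take $s=1$. Some class is terminal, so $\min_i\nu_i=0$, and Theorem 5.1(ii) gives the limit. □

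The two conditions on the numbers $\rho_C$ in (i) and (ii) together form the criterion of [7] for a positive eigenvector. Thus, when the gap closes without such an eigenvector, it closes with exact order $1/k$. Under (iii), with positive index, the stopping rule $\Delta_k<\varepsilon$ takes $(1+o(1))\rho\,\nu(\mathcal A)/\varepsilon$ iterations as $\varepsilon\to0$.

For the shifted method of [3], the upper bound can be described with no assumption beyond nonnegativity. Let $\mathcal I$ be the diagonal tensor with unit diagonal.

**Corollary 5.1**
Let $\mathcal A$ be any nonnegative tensor. Apply the method to $\mathcal A+\mathcal I$ from a positive starting point, and put $\nu^*=\nu(\mathcal A+\mathcal I)$. Then
$$\overline\lambda_k-1=\rho(\mathcal A)+\frac{(\rho(\mathcal A)+1)\nu^*}{k}+o(1/k),$$
and the error is $O(\theta^k)$ if $\nu^*=0$. The vectors $x^{(k)}$ converge to an eigenvector of $\mathcal A$ for $\rho(\mathcal A)$. Its support consists of the dominant indices of $\mathcal A+\mathcal I$ that attain $\nu^*$.

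*Proof*
The tensor $\mathcal A+\mathcal I$ is strictly nonnegative, its classes are aperiodic, and its spectral radius is $\rho(\mathcal A)+1$. The estimates follow from Theorem 5.1 with $s=1$. By Theorem 4.1, $y^{(k)}/((\rho(\mathcal A)+1)^kk^{\nu^*})$ tends to a vector $y$ with the stated support. By continuity, $y^{[1/d]}$ is an eigenvector for $\rho(\mathcal A)$. □

## 6. ESSENTIALLY POSITIVE PERTURBATIONS

One can restore the linear convergence of [4] by adding a small essentially positive tensor. The resulting error is governed by a different index. Put $\chi_C^*=1$ if $\rho_C=\rho$, and $\chi_C^*=0$ otherwise. Define
$$\mu_C=\chi_C^*+\max\Big\{0,\ \max_{t\text{ exit of }C}q_t\mu\Big\},\qquad\mu(\mathcal A)=\max_C\mu_C.\tag{12}$$
Here all exits take part, whether neutral or not. By Lemma 3.2, $\mu(\mathcal A)$ is rational, and clearly $\mu(\mathcal A)\geqslant1$.

**Theorem 6.1**
Let $\mathcal A$ be strictly nonnegative, and let $\mathcal E$ be nonnegative and essentially positive. There are $K_1,K_2>0$ such that, for all small $\varepsilon>0$,
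$$K_1\varepsilon^{1/\mu(\mathcal A)}\leqslant\rho(\mathcal A+\varepsilon\mathcal E)-\rho(\mathcal A)\leqslant K_2\varepsilon^{1/\mu(\mathcal A)}.$$

*Proof*
For the upper bound, put $\delta=(L\varepsilon)^{1/\mu(\mathcal A)}<1$ and $u=\mu\log(1/\delta)+w+Mh$, with constants $L,M$ to be chosen. Consider the ratios of Theorem 2.1(i) for $\mathcal A+\varepsilon\mathcal E$ at $y=\exp u$. By (4) and (12), on a class $C$ they are at most
$$\rho_C+Ke^{-M}\delta^{\chi_C^*}+K_M\,\varepsilon\,\delta^{\mu_C-\mu(\mathcal A)}\leqslant\rho_C+(Ke^{-M}+K_M/L)\,\delta^{\chi_C^*}.$$
Here $K$ is independent of $M$, and both $K$ and $K_M$ are independent of $L$ and $\varepsilon$. Choosing first $M$ and then $L$ large makes every ratio at most $\rho+\delta$.

For the lower bound, write instead $\rho(\mathcal A+\varepsilon\mathcal E)=\rho+\delta$, where $0\leqslant\delta<1$ for small $\varepsilon$. Let $\exp(u/d)$ be a positive eigenvector, scaled so that $\max u=\log(1/\varepsilon)$. Put $v_C=\min_Cu$. Below, $K$ denotes constants independent of $\varepsilon$.

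Each term contributes at most $\rho+1$ to its ratio. If $t$ is internal to $C$, with head $i$ and tail $j$, then
$$u_j-v_C\leqslant d(q_tu-v_C)\leqslant d(u_i-v_C+K).$$
By strong connectivity, $u-v$ is bounded independently of $\varepsilon$.

Suppose that $\rho_C=\rho$. On $C$, write $\rho+\delta=\exp(T_C(u)-u)+f$, where $f>0$ collects the contributions of the exits and of $\varepsilon\mathcal E$. By Jensen's inequality and (1),
$$\pi\exp(T_C(u)-u)\geqslant\exp\big(\pi(T_C(u)-u)\big)\geqslant\rho.$$
Hence $0<\pi f\leqslant\delta$.

For every class $C$, therefore, each exit and each term of $\varepsilon\mathcal E$ with head in $C$ contributes at most $K\delta^{\chi_C^*}$. Apply this to the exits and to a term $(i,j,\ldots,j)$ of $\varepsilon\mathcal E$ with $u_j=\max u$. We get
$$v_C\geqslant\chi_C^*\log(1/\delta)+\max\Big\{0,\ \max_{t\text{ exit of }C}q_tv\Big\}-K.$$
By (4) and Lemma 3.2(i), $v+Kh\geqslant\mu\log(1/\delta)$. Thus $\mu(\mathcal A)\log(1/\delta)\leqslant\log(1/\varepsilon)+O(1)$, as required. □

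The next bound is uniform over all nonnegative tensors. It is analogous to the Ostrowski–Elsner bound for matrices [16]. Put
$$N=1+d+\cdots+d^{n-1}.$$

**Theorem 6.2**
Let $\mathcal A$ and $\mathcal B$ be nonnegative tensors of order $m$ and dimension $n$, with row sums at most $R>0$. If the row sums of $|\mathcal A-\mathcal B|$ are at most $\varepsilon$, then
$$|\rho(\mathcal A)-\rho(\mathcal B)|\leqslant2R(\varepsilon/R)^{1/N}.$$

*Proof*
We may assume that $R=1$ and $2\kappa:=\rho(\mathcal B)-\rho(\mathcal A)>0$, so that $\kappa<1$. Let $y^{[1/d]}$ be a nonnegative eigenvector of $\mathcal B$ for $\rho(\mathcal B)$. Arrange that $1=y_1\geqslant\cdots\geqslant y_n$, and put $y_{n+1}=0$.

Suppose that $y_s>0$, and let $z$ be $y$ with its entries after the $s$th replaced by zero. For $i\leqslant s$,
$$F(z)_i\geqslant F(y)_i-y_{s+1}^{1/d}\geqslant\rho(\mathcal B)y_i-\varepsilon-y_{s+1}^{1/d}.$$
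Theorem 2.1(i) gives $2\kappa y_s\leqslant\varepsilon+y_{s+1}^{1/d}$.

Assume that $\varepsilon<\kappa^N$, and put $N_s=1+d+\cdots+d^{s-1}$. If $s\leqslant n$ and $\kappa y_s\geqslant\kappa^{N_s}$, then $y_{s+1}^{1/d}\geqslant\kappa^{N_s}$, and so $\kappa y_{s+1}\geqslant\kappa^{N_{s+1}}$. Induction from $s=1$ gives $y_{n+1}>0$, a contradiction. □

**Corollary 6.1**
Every strictly nonnegative tensor satisfies $\nu(\mathcal A)+1\leqslant\mu(\mathcal A)\leqslant N$.

*Proof*
Let $\varphi$ equal $\nu+1$ on the dominant indices and zero elsewhere. By (3), $\varphi\leqslant B\varphi$ for the operator $B$ in (12). Lemma 3.2 gives the first inequality. The second follows by comparing Theorems 6.1 and 6.2. □

## 7. EXAMPLES

In each example, the entries not listed are zero.

**Example 7.1**
Let $n\geqslant2$. Put $a_{i\cdots i}=1$ for all $i$, and $a_{i,i-1,n,\ldots,n}=1$ for $i\geqslant2$, where $n$ is repeated $m-2$ times. In a principal subtensor, no arc joins the smallest index to another index. So the classes are singletons with $\rho_C=1$, and (3) becomes
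$$\nu_1=0,\qquad\nu_i=1+\frac{\nu_{i-1}+(d-1)\nu_n}{d}.$$
The differences $\delta_i=\nu_n-\nu_i$ satisfy $\delta_n=0$ and $\delta_{i-1}=d(1+\delta_i)$. Hence $\nu(\mathcal A)=N-1$, and Corollary 6.1 gives $\mu(\mathcal A)=N$. Both bounds of that corollary are attained, and by Theorem 6.1 the exponent $1/N$ in Theorem 6.2 is optimal.

For $m=3$, this tensor has $2n-1$ nonzero entries, all equal to one. From every positive starting point,
$$\Delta_k\sim\frac{2^n-2}{k}.$$

**Example 7.2**
Let $m\geqslant3$, let $0\leqslant l<L$ be integers, and use the indices $0,\ldots,L$. Put
$$a_{0\cdots0}=a_{L\cdots L}=a_{Ll\cdots l}=1,\qquad a_{j,j-1,j+1,j,\ldots,j}=1\quad(0<j<L).$$
The same argument shows that the only blocks are $\{0\}$ and $\{L\}$. We have $g=0$, and (3) gives $\nu_j=j\nu_L/L$ and $\nu_L=1+\nu_l$. Thus
$$\lim_{k\to\infty}k\Delta_k=\nu(\mathcal A)=\frac{L}{L-l}.$$
Every rational number not less than one is therefore the index of a zero–one tensor of order $m$.

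**Example 7.3**
Let $m=3$, $n=2$, $a_{111}=a_{112}=1$, and $a_{222}=1/2$. Then $r_1=1$ and $r_2=1/2$. The only exit is not neutral, so $\nu(\mathcal A)=0$, and $\overline\lambda_k$ converges linearly to $\rho=1$. However, (12) gives $\mu_2=0$ and $\mu_1=1+\mu_1/2$, so $\mu(\mathcal A)=2$. An essentially positive perturbation of size $\varepsilon$ changes $\rho$ by order $\sqrt\varepsilon$.
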